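\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{problem}{Problem}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Aut}{\mathrm{Aut}}

\title{Root Cause Identification at Unmonitored Components\\ of a Summary Causal Graph with Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal methods for root cause analysis search for the origin of an anomaly among the recorded time series. This paper asks which series must be recorded for all root causes to be identifiable, including those at components that are never observed. We consider linear non-Gaussian systems whose summary causal graph has a loop at every vertex. Cycles are allowed, and coefficients and lags are unknown. We impose a condition on the number of lags, which holds whenever each arc between distinct vertices has a single lag. For each of three kinds of intervention, we prove that root causes are generically identifiable \emph{if and only if} every vertex has a directed path to a monitor and no nontrivial automorphism of the graph fixes the monitors. One series can therefore locate any number of simultaneous root causes, although direct effects are in general not identifiable. For acyclic graphs we also treat arbitrary lags and an unknown sampling rate. For sufficiently large level shifts, one anomalous window of length linear in the size of the system is enough.
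\end{abstract}

\section{INTRODUCTION}

The operators of an information system usually know its architecture better than they can measure it. They can say which component feeds which, but many components export no usable metric. When an anomaly appears, they need to know which component to repair, whether or not it is monitored.

\citet{Assaad2023} showed how qualitative knowledge of this kind can be used. Their method, EasyRCA, takes an acyclic summary causal graph with loops (ASCGL) and compares direct effects between a normal and an anomalous regime. It requires every vertex of the graph to be observed, and they note that its root causes are relative to the observed series. Later work admits cycles and hidden variables, but still reports observed variables. The restriction looks hard to avoid, since nothing in the data carries the name of a hidden component.

This paper shows that loops and the graph together supply the names. Our main result, Theorem~\ref{thm:iff}, reads as follows under the assumptions of Section~\ref{sec:setup}.
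\begin{quote}
A set of monitors identifies the root causes of every generic incident if and only if every vertex has a directed path to it and no nontrivial automorphism of the graph fixes it pointwise.
\end{quote}
The number of root causes plays no role. In an ASCGL without symmetry it is necessary and sufficient to monitor the sinks. In a strongly connected graph without symmetry one monitor suffices, placed anywhere. When there are symmetries, they are the only ambiguity (Theorem~\ref{thm:main}). The proof cannot proceed by comparing direct effects, because neither these effects nor their lags are identifiable in this setting.

We also address two concerns that motivated EasyRCA, namely low sampling rates and short anomalies. Theorem~\ref{thm:slow} covers ASCGLs with arbitrary lags whose monitors aggregate and subsample at an unknown rate. Theorem~\ref{thm:short} locates level shifts, with unknown times of appearance, from one finite window.

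Section~\ref{sec:setup} states the model and the problem, and Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:rca} contains the results and their proofs. Section~\ref{sec:ex} gives examples that show the role of the assumptions, and Section~\ref{sec:conc} concludes.

\section{PROBLEM SETUP}\label{sec:setup}

Let $\cV$ be a set of $n$ components. A linear structural causal model (SCM) $M$ consists of equations
\begin{equation}\label{eq:scm}
X^w_t=\sum_{v\in\cV}\sum_{\gamma=0}^{\gamma_{max}}\theta_{wv\gamma}X^v_{t-\gamma}+\xi^w_t,\qquad w\in\cV,\ t\in\mathbb Z,
\end{equation}
whose instantaneous relations form no directed cycle. Its \emph{summary causal graph} contains $v\to w$ if $\theta_{wv\gamma}\ne0$ for some $\gamma$, and these values of $\gamma$ are the lags of $v\to w$. We call $v\to w$ a \emph{loop} if $v=w$ and an \emph{arc} otherwise. The summary causal graph may have cycles.

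With $z$ as the lag operator, \eqref{eq:scm} becomes $A(z)X=\xi$, where
\[
A_{ww}=a_w=1-\sum_{\gamma\ge1}\theta_{ww\gamma}z^\gamma,\qquad
-A_{wv}=b_{wv}=\sum_{\gamma\ge0}\theta_{wv\gamma}z^\gamma\quad(v\ne w).
\]
Note that $\det A(0)=1$. All SCMs are stable, meaning that $\det A(z)\neq0$ for $|z|\le1$, and $X$ is the stationary solution.

Only a nonempty set $\cO\subseteq\cV$ of \emph{monitors} is observed. The data are $Y_t=EX_t+\eta_t$, where $E$ selects the coordinates in $\cO$. The term $\eta$ is an unknown centered stationary Gaussian process, possibly zero, independent of $\xi$. The \emph{law} of $M$ is the law of $Y$. The \emph{signature} of a vertex $v$ is the column $T_v$ of
\[
T(z)=EA(z)^{-1}.
\]
A vertex \emph{reaches} $\cO$ if it belongs to $\cO$ or has a directed path to it.

\begin{assumption}[Noise]\label{ass:noise}
The variables $\xi^v_t$ are independent, and their laws do not depend on $t$. They are centered, of finite positive variance, and not Gaussian.
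\end{assumption}

\begin{assumption}[Loops and lags]\label{ass:lags}
For a fixed integer $m\ge1$, every vertex has a loop with at least $m$ lags, and every arc has at most $m$ lags.
\end{assumption}

For $m=1$, the loops are arbitrary and each arc has one unknown lag, possibly zero. For $m=\gamma_{max}$, the assumption covers vector autoregressions that use all the lags $1,\dots,\gamma_{max}$.

\begin{definition}[Admissible SCM]
An SCM is \emph{observable} if there are no $z_0\in\mathbb C\setminus\{0\}$ and $x\in\mathbb C^n\setminus\{0\}$ with $A(z_0)x=0$ and $Ex=0$. It is \emph{admissible} if it is observable and satisfies Assumptions~\ref{ass:noise} and~\ref{ass:lags}.
\end{definition}

Observability says that no mode of the system is invisible to the monitors \citep{Kailath1980}. Proposition~\ref{prop:obs} shows that it holds generically when every vertex reaches $\cO$.

We next describe anomalies. A bar denotes the anomalous regime. Let $\psi_v$ be the logarithm, near $0$, of the characteristic function of $\xi^v_t$. We write $\psi\equiv\psi'$ if $\psi-\psi'$ is a polynomial near $0$.

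\begin{definition}[Incident, root causes]
An \emph{incident} on a graph $\cG$ is a pair $(M,\bar M)$ of SCMs on $\cV$ such that $M$ has summary causal graph $\cG$. Its set $\cC$ of \emph{root causes} consists of the vertices whose row of $A$ or whose noise law differs between $M$ and $\bar M$. The incident is
\begin{itemize}
\item a \emph{loop incident} if $\bar a_v\ne a_v$ for every $v\in\cC$, whatever else changes at $v$;
\item an \emph{effect incident} if no noise law changes, whichever coefficients do;
\item a \emph{noise incident} if no coefficient changes and $\bar\psi_v\not\equiv\psi_v$ for every $v\in\cC$.
\end{itemize}
\end{definition}

Arcs may disappear, so structural as well as parametric interventions are allowed. Redrawing all the coefficients of some vertices gives an incident of the first two kinds. Rescaling some noises gives one of the third.

We use two classical facts \citep{Kagan1973}. By Marcinkiewicz's theorem, a law with $\psi\equiv0$ is Gaussian. By Cram\'er's theorem, the independent summands of a Gaussian variable are Gaussian.

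Let $K$ be the subfield of $\mathbb R$ generated by the numbers $c\neq0$ such that $\psi_u(x)\equiv\psi_v(cx)$ for some $u,v\in\cV$. Each pair $(u,v)$ contributes at most two such numbers. Otherwise $\psi_v(x)-\psi_v(cx)$ would be a polynomial $P$ for some $|c|<1$, and $\psi_v(x)=\sum_{j\ge0}P(c^jx)$ would be a polynomial too. Hence $K$ is countable.

\begin{definition}[Generic incident]\label{def:generic}
List the nonzero coefficients $\theta_{wv\gamma}$, followed by the nonzero $\bar\theta_{wv\gamma}$ that differ from $\theta_{wv\gamma}$. The incident is \emph{generic} if this list is algebraically independent over $K$. An SCM $M$ is generic if $(M,M)$ is.
\end{definition}

Fix the noise laws, the lags and the positions of the coefficients that change. The non-generic values then lie in countably many algebraic hypersurfaces, so they have Lebesgue measure zero.

\begin{definition}[Explanation]
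An \emph{explanation} of $(M,\bar M)$ is an incident $(M',\bar M')$ on $\cG$, made of admissible SCMs, such that $M'$ has the law of $M$ and $\bar M'$ has the law of $\bar M$.
\end{definition}

An explanation has its own lags, coefficients and noises, and it need not be generic.

\begin{problem}
Given $\cG$, $\cO$ and the law of $Y$ in each regime, find the smallest sets of root causes among all explanations. Determine the sets $\cO$ for which the true root causes can be recovered.
\end{problem}

Let $\Aut(\cG,\cO)$ be the group of automorphisms of $\cG$ that fix every monitor. Renaming the vertices by an element of this group changes neither law. The best one can hope for is thus to find $\cC$ up to $\Aut(\cG,\cO)$.

\section{RELATED WORKS}\label{sec:rw}

\citet{Budhathoki2021} attribute a change of distribution to changes of causal mechanisms. \citet{Assaad2023} do so for time series with a known ASCGL, and \citet{Ruer2026} use difference graphs to find the series whose coefficients change. \citet{Caetano2026} and \citet{Rahman2026} allow hidden confounders and look for root causes among the observed variables. \citet{Schkoda2026} allow cycles and hidden root causes in static linear models. They return a shortlist in which a hidden root cause is represented by the first observed variables it affects.

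Control theory does locate faults at unmeasured vertices, when the equations of the system are known. Matching data against fault signatures goes back at least to \citet{Willsky1976}. \citet{Kahl2020} allow arbitrary fault signals, which requires at least as many sensors as faults. \citet{Hendrickx2019} identify networks of unrestricted transfer functions from known excitations, under conditions on vertex-disjoint paths to the sensors. Our faults and mechanisms are more restricted than theirs. In exchange we need no known equations, no known excitations and no disjoint paths. Symmetry is a known obstruction to controllability \citep{Rahmani2009}, and sets that break all symmetries are the fixing sets of \citet{Erwin2006}.

The closest work in technique is that of \citet{Geiger2015}. For non-Gaussian autoregressions of order one, with at most as many hidden as observed series, they identify the effects among observed series and some effects of hidden ones. Proposition~\ref{prop:sig} uses their idea of filtering the data down to finitely many noise terms, followed by the classical argument of \citet[Chapter~10]{Kagan1973}. \citet{Salehkaleybar2018} study hidden subnetworks that are directed acyclic graphs, and \citet{Hochsprung2025} use time structure to identify effects under hidden confounding. Treating the unsampled noise terms as additional sources, as we do in Section~\ref{sec:slow}, follows \citet{Gong2015}. The device of putting a non-Archimedean absolute value on $\mathbb R$ is familiar from \citet{Monsky1970}. We know of no earlier characterization of the monitors needed to locate hidden root causes from the graph and passive data alone.

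\section{ROOT CAUSE IDENTIFICATION FROM A FEW MONITORS}\label{sec:rca}

\subsection{Recovering signatures from the monitors}

We begin by showing that the law determines the signatures, up to their names, scales and delays. Two nonzero vectors of rational functions are \emph{similar} if one is $cz^s$ times the other, with $c\in\mathbb R\setminus\{0\}$ and $s\in\mathbb Z$.

\begin{proposition}\label{prop:sig}
Let $\sum_iH_i(z)\epsilon^i+\eta$ and $\sum_jH'_j(z)\epsilon'^j+\eta'$ have the same law. Assume that both sums are finite, that the $H_i$ and $H'_j$ are real rational vectors without poles in $|z|\le1$, that each family of noises satisfies Assumption~\ref{ass:noise}, and that $\eta,\eta'$ are Gaussian and independent of these noises. Then every nonzero $H_i$ is similar to some $H'_j$.

If moreover no two members of the same list are similar, and $H'_j=cz^sH_i\neq0$, then $\psi_i(x)\equiv\psi'_j(cx)$.
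\end{proposition}

\begin{proof}
Apply a common denominator as a filter to both processes. We may then assume that all $H_i$ and $H'_j$ are polynomials of degree at most $d$. The observations at times $0,\dots,3d$ involve finitely many noise terms. The column that multiplies $\epsilon^i_r$ lists the coefficients of $z^rH_i$ in degrees $0,\dots,3d$.

Fix $H_i\ne0$ and let $g_1$ be the column of $\epsilon^i_d$, which is supported in $[d,2d]$. A shifted polynomial whose support meets $[d,2d]$ lies entirely in $[0,3d]$. Thus the nonzero columns proportional to $g_1$ correspond exactly to the members of the two lists that are similar to $H_i$.

Equate the logarithms of the two characteristic functions and group proportional columns. Near the origin, $\sum_l\phi_l(\langle g_l,x\rangle)$ is a polynomial of degree at most two, where the $g_l$ are pairwise non-proportional and
\[
\phi_1(x)=\sum_{i':\,H_{i'}=c_{i'}z^{s}H_i}\psi_{i'}(c_{i'}x)\;-\sum_{j:\,H'_j=c'_jz^{s}H_i}\psi'_j(c'_jx).
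\]
Here $s$ may depend on the term. For each $l\neq1$, differentiate in the sense of distributions along a direction orthogonal to $g_l$ but not to $g_1$. Then differentiate three times along $g_1$. Only a derivative of $\phi_1$ remains, and it vanishes. Hence $\phi_1\equiv0$, which gives the second claim. If the second sum were empty, the theorems of Marcinkiewicz and Cram\'er would make $\epsilon^i$ Gaussian. This gives the first claim.
\end{proof}

Let $\cL=\mathbb R[z,z^{-1}]$ be the ring of Laurent polynomials.

\begin{proposition}\label{prop:obs}
\emph{(a)} A generic SCM in which every vertex has a loop and reaches $\cO$ is observable.

\emph{(b)} In an observable SCM, let $u$ be a real rational vector such that $Au$ and $Eu$ have entries in $\cL$. Then $u$ has entries in $\cL$.
\end{proposition}

\begin{proof}
(a) Let the $N$ nonzero coefficients vary in $\mathbb C^N$, and fix a nonempty $S\subseteq\cV\setminus\cO$. Consider the pairs $(z_0,x)$ with $z_0\ne0$ and $x$ of support $S$, taken up to scale. They form a variety of dimension $|S|$. For a fixed pair, row $w$ of $A(z_0)x=0$ is an affine equation in the coefficients of row $w$ only. Its linear part is nonzero if $w\in S$, because of the loop. It is also nonzero if $w\notin S$ has a parent in $S$, and such a $w$ exists because $S$ reaches $\cO$. These are $|S|+1$ independent equations. The solutions $(\theta,z_0,x)$ therefore have dimension at most $N-1$. Their projection to $\mathbb C^N$ lies in a hypersurface defined over $\mathbb Q$, which contains no generic point.

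(b) Suppose that $u$ has a pole of order $j\geq1$ at $z_0\ne0$. Then $x=\lim_{z\to z_0}(z-z_0)^ju(z)$ is nonzero and satisfies $A(z_0)x=0$ and $Ex=0$, a contradiction.
\end{proof}

\subsection{Identifying the graph from the signatures}\label{sec:graph}

Two SCMs with the same signatures can differ by a substitution that mixes the hidden series across vertices and times. We show that no such substitution can erase an arc. The idea is to measure size in a way that makes all arcs small compared with all loops. Genericity allows this whatever the actual values of the coefficients.

Fix a generic incident that satisfies Assumptions~\ref{ass:noise} and~\ref{ass:lags} and in which every vertex reaches $\cO$, in both regimes. Let $F$ be the field generated over $K$ by the loop coefficients in the list of Definition~\ref{def:generic}. Let $\beta_1,\beta_2,\dots$ be the arc coefficients in that list. For a nonzero $f\in F[\beta_1,\beta_2,\dots]$, put $\|f\|=2^{-j}$, where $j$ is the lowest total degree of a term of $f$. This defines an absolute value on $F(\beta_1,\beta_2,\dots)$ with
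\[
\|xy\|=\|x\|\,\|y\|,\qquad \|x+y\|\le\max(\|x\|,\|y\|),
\]
and with equality in the second relation when $\|x\|\ne\|y\|$. Such an absolute value extends to any larger field \citep{Engler2005}. We fix an extension to $\mathbb R$.

For $f\in\cL$, let $\|f\|$ be the largest absolute value of a coefficient. By Gauss's lemma the same rules hold on $\cL$. In both regimes,
\[
\|a_w\|=1,\qquad \|b_{wv}\|=\tfrac12\ \text{ if } b_{wv}\ne0 .
\]
A tilde denotes reduction to the residue field $\{x:\|x\|\le1\}/\{x:\|x\|<1\}$. Nonzero elements of $F$ have absolute value $1$, so we regard $F$ as a subfield of the residue field.

\begin{proposition}[No cancellation against a loop]\label{prop:cancel}
Let $a$ be one of the polynomials $a_w,\bar a_w$, and let $u,g\in\cL$. Suppose that \emph{(a)} $g$ has at most $m$ terms, or that \emph{(b)} the coefficients of $g$ are $K$-linear combinations of the $\beta_j$. Then
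\[
\|au-g\|=\max(\|u\|,\|g\|).
\]
\end{proposition}

\begin{proof}
Since $\|au\|=\|u\|$, the claim can fail only if $\|au-g\|<\|u\|=\|g\|$. Divide $u$ and $g$ by a coefficient of $g$ of largest absolute value, and reduce. We obtain $a\tilde u=\tilde g$, where one coefficient of $\tilde g$ equals $1$. Every root of $a$ is a root of $\tilde g$, and $a(0)=1$. So the coefficients of $a$ are algebraic over the field generated by those of $\tilde g$.

In case (a) this field has transcendence degree at most $m-1$ over $\mathbb Q$. But $a$ has at least $m$ algebraically independent coefficients, a contradiction.

In case (b) this field is contained in $K(\omega_2,\omega_3,\dots)$, where $\omega_j$ is the residue of $\beta_j/\beta_1$. The $\omega_j$ are algebraically independent over $F$, because a nonzero form of degree $d$ in the $\beta_j$ over $F$ has absolute value $\|\beta_1\|^d$. A loop coefficient lies in $F$ and is transcendental over $K$. It is therefore transcendental over $K(\omega_2,\omega_3,\dots)$, again a contradiction.
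\end{proof}

The next two propositions are stated for $M$. They hold equally for $\bar M$, with the same absolute value.

\begin{proposition}\label{prop:distinct}
The signatures of $M$ are nonzero, and no two of them are similar.
\end{proposition}

\begin{proof}
Otherwise $Tg=0$ for a nonzero vector $g\in\cL^n$ whose entries have at most one term each. The vector $u=A^{-1}g$ satisfies $Eu=0$, so $u\in\cL^n$ by Proposition~\ref{prop:obs}. Row $w$ of $Au=g$ and Proposition~\ref{prop:cancel}(a) give
\[
\|u_w\|\le\|a_wu_w-g_w\|=\Big\|\sum_{x\ne w}b_{wx}u_x\Big\|\le\tfrac12\max_x\|u_x\|.
\]
This holds for every $w$. Hence $u=0$ and $g=0$.
\end{proof}

Write $f\approx_a g$ if $\|f-g-au\|<1/2$ for some $u\in\cL$. This is an equivalence relation on $\cL$, and it is preserved under multiplication by monomials of absolute value $1$.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $M'$ be any admissible SCM on $\cV$ with the law of $M$. There are a unique permutation $\pi$ of $\cV$ and unique nonzero monomials $q_v=c_vz^{s_v}$ such that $T'_{\pi v}=q_vT_v$. They satisfy:
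\begin{enumerate}
\item[\emph{(i)}] $\psi_v(x)\equiv\psi'_{\pi v}(c_vx)$;
\item[\emph{(ii)}] $\|a'_{\pi v}-a_v\|<1$;
\item[\emph{(iii)}] $b_{wv}\approx_{a_w}(q_w/q_v)\,b'_{\pi w,\pi v}$ for $v\ne w$;
\item[\emph{(iv)}] $\pi$ fixes every monitor and maps every arc of $M$ to an arc of $M'$.
\end{enumerate}
In particular, if $M$ and $M'$ both have summary causal graph $\cG$, then $\pi\in\Aut(\cG,\cO)$.
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:sig} and~\ref{prop:distinct}, the $n$ signatures of $M'$ must represent the $n$ distinct similarity classes of the $T_v$. This gives $\pi$, the $q_v$ and (i).

\emph{Step 1: the substitution.} Define a matrix $Q$ by $Qe_{\pi v}=q_ve_v$, so that $T'=TQ$. Put
\[
B=QA'Q^{-1},\qquad W=A^{-1}B.
\]
Then $B_{vv}=a'_{\pi v}$. For $w\neq v$, the entry $B_{wv}=-(q_w/q_v)b'_{\pi w,\pi v}$ has at most $m$ terms. We have
\begin{equation}\label{eq:W}
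AW=B,\qquad EW=T'A'Q^{-1}=EQ^{-1},
\end{equation}
so $W$ has entries in $\cL$ by Proposition~\ref{prop:obs}(b). The matrix $U=A'^{-1}Q^{-1}A$ satisfies $A'U=Q^{-1}A$ and $EU=TA=E$. Since $M'$ is observable, $U$ has entries in $\cL$, and so does $W^{-1}=QU$. Thus $\det W$ is a unit of $\cL$, that is, a monomial. It equals $\det A'/\det A$, whose value at $0$ is $1$. Hence $\det W=1$.

\emph{Step 2: $W$ is close to the identity.} Let $N_v=\max_x\|W_{xv}\|>0$. For all $w$ and $v$,
\begin{equation}\label{eq:row}
a_wW_{wv}-B_{wv}=\sum_{x\ne w}b_{wx}W_{xv},
\end{equation}
and the right side has absolute value at most $N_v/2$. For $w\ne v$, Proposition~\ref{prop:cancel}(a) gives $\|W_{wv}\|\le N_v/2$. So $\|W_{vv}\|=N_v$, and the diagonal term strictly dominates every other term of $\det W$. It follows that $\prod_vN_v=1$.

For $w=v$, \eqref{eq:row} gives $\|B_{vv}\|\le N_v$. Since $B_{vv}$ has constant term $1$, we get $N_v\ge1$. Therefore $N_v=1$ for all $v$.

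Reducing $\det W=1$ now gives $\prod_v\widetilde W_{vv}=1$, so each $\widetilde W_{vv}$ is a monomial. Reducing \eqref{eq:row} gives $\widetilde B_{vv}=a_v\widetilde W_{vv}$. Both $\widetilde B_{vv}$ and $a_v$ are polynomials with constant term $1$, so $\widetilde W_{vv}=1$. This proves (ii), and also $\|W_{vv}-1\|<1$.

\emph{Step 3: arcs and monitors.} For $w\ne v$, rewrite \eqref{eq:row} as
\[
a_wW_{wv}-B_{wv}-b_{wv}=b_{wv}(W_{vv}-1)+\sum_{x\ne w,v}b_{wx}W_{xv}.
\]
The right side has absolute value less than $1/2$, which is (iii). If $b'_{\pi w,\pi v}=0$, then $b_{wv}\approx_{a_w}0$. Proposition~\ref{prop:cancel} then gives $\|b_{wv}\|<1/2$, so $b_{wv}=0$. Hence arcs are mapped to arcs.

For $o\in\cO$, \eqref{eq:W} gives $W_{oo}=(Q^{-1})_{oo}$, which vanishes unless $\pi o=o$. Since $\|W_{oo}\|=1$, we have $\pi o=o$. Finally, a permutation that maps the arcs of a finite graph into themselves is an automorphism.
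\end{proof}

It follows that the shape of the graph is itself identifiable. Take two generic admissible SCMs with the same monitors and the same law, in which all vertices reach $\cO$. They have equally many vertices, by Propositions~\ref{prop:sig} and~\ref{prop:distinct}. Applying (iv) in both directions shows that their summary causal graphs are isomorphic. The expert's graph is needed only to attach names to the vertices.

\subsection{Identifying root causes from two regimes}

\begin{theorem}\label{thm:main}
Let $(M,\bar M)$ be a generic incident on $\cG$ with root causes $\cC$. Suppose that, in both regimes, Assumptions~\ref{ass:noise} and~\ref{ass:lags} hold and every vertex reaches $\cO$. Let $(M',\bar M')$ be an explanation with root causes $\cC'$. Then $\pi(\cC)\subseteq\cC'$ for some $\pi\in\Aut(\cG,\cO)$ in each of the following cases:
\begin{enumerate}
\item[\emph{(a)}] $(M,\bar M)$ is a loop incident, and the explanation is arbitrary;
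\item[\emph{(b)}] both are effect incidents;
\item[\emph{(c)}] both are noise incidents.
\end{enumerate}
In each case, the smallest sets of root causes among these explanations are exactly the sets $\pi(\cC)$ with $\pi\in\Aut(\cG,\cO)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:rigid} in each regime to obtain $(\pi,q)$ and $(\bar\pi,\bar q)$. Then $\pi\in\Aut(\cG,\cO)$. The two permutations may differ, so put $\sigma=\bar\pi^{-1}\pi$. Fix $w$ with $\pi w\notin\cC'$. We must show that $w\notin\cC$.

We have $a'_{\pi w}=\bar a'_{\pi w}$ and $\pi w=\bar\pi\sigma w$. By (ii), $\|a_w-\bar a_{\sigma w}\|<1$. This difference has coefficients in $F$, so it is zero. By genericity, loops at different vertices share no coefficient. Therefore
\begin{equation}\label{eq:loop}
\sigma w=w\quad\text{and}\quad \bar a_w=a_w .
\end{equation}
This settles case (a).

In case (b), property (i) gives $\psi_v(x)\equiv\psi'_{\pi v}(c_vx)$ and $\psi_{\sigma v}(x)\equiv\psi'_{\pi v}(\bar c_{\sigma v}x)$ for every $v$. Hence $c_v/\bar c_{\sigma v}\in K$. Let $v\ne w$. Row $\pi w$ is the same in $A'$ and $\bar A'$, so (iii) and \eqref{eq:loop} give
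\[
b_{wv}\approx_{a_w}\frac{q_w}{q_v}\,b'_{\pi w,\pi v},\qquad
\bar b_{w,\sigma v}\approx_{a_w}\frac{\bar q_w}{\bar q_{\sigma v}}\,b'_{\pi w,\pi v}.
\]
The second monomial is $\kappa z^s$ times the first, for some $s\in\mathbb Z$ and $\kappa=(\bar c_w/c_w)(c_v/\bar c_{\sigma v})\in K$. Thus $f=\bar b_{w,\sigma v}-\kappa z^sb_{wv}$ satisfies $f\approx_{a_w}0$. By Proposition~\ref{prop:cancel}(b), $\|f\|<1/2$. A nonzero $K$-linear combination of the $\beta_j$ has absolute value exactly $1/2$. Therefore
\[
\bar b_{w,\sigma v}=\kappa z^sb_{wv}.
\]
By genericity, a nonzero coefficient of $\bar M$ is a $K$-multiple of a coefficient of $M$ only if it is that same coefficient, unchanged. So $b_{wv}\ne0$ implies $\sigma v=v$ and $\bar b_{wv}=b_{wv}$. The permutation $\sigma$ then permutes the remaining $v\neq w$, and for these $\bar b_{w,\sigma v}=0$. Row $w$ is thus unchanged, and $w\notin\cC$.

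In case (c), $\bar T=T$ and $\bar T'=T'$, so $\bar\pi=\pi$ and $\bar q=q$ by uniqueness. Then $\psi_w(x)\equiv\psi'_{\pi w}(c_wx)=\bar\psi'_{\pi w}(c_wx)\equiv\bar\psi_w(x)$, and $w\notin\cC$.

Finally, $M$ and $\bar M$ are admissible by Proposition~\ref{prop:obs}(a). Renaming their vertices by any $\pi\in\Aut(\cG,\cO)$ gives an explanation of the same kind with root causes $\pi(\cC)$.
\end{proof}

We can now say which series have to be monitored.

\begin{theorem}\label{thm:iff}
Let $\cG$ have a loop at every vertex, let $1\le m\le\gamma_{max}$, and fix one of the three kinds of incident. Consider all generic incidents of this kind that satisfy Assumptions~\ref{ass:noise} and~\ref{ass:lags} and have summary causal graph $\cG$ in both regimes. The two laws determine the root causes throughout this class if and only if
\begin{enumerate}
\item every vertex reaches $\cO$, and
\item $\Aut(\cG,\cO)$ is trivial.
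\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that both conditions hold. Two incidents of the class with the same laws explain each other. By Theorem~\ref{thm:main}, each set of root causes contains the other.

Conversely, suppose that $v$ does not reach $\cO$. An incident $(M,\bar M)$ with $\cC=\{v\}$ then has the same laws as one with no root cause. Suppose instead that $\pi\in\Aut(\cG,\cO)$ moves $v$. An incident with $\cC=\{v\}$ then has the same laws as its renamed copy, whose only root cause is $\pi v$.
\end{proof}

The first condition asks for one monitor in each strongly connected component that has no outgoing arc. Let $\cO_0$ be such a set. Adding a vertex that is moved by a remaining automorphism at least halves the group. So at most $\log_2|\Aut(\cG,\cO_0)|$ further monitors are needed.

\subsection{Identifying root causes under slow sampling}\label{sec:slow}

For ASCGLs and loop incidents, we can drop the bound on the number of lags and weaken the monitors. Suppose that the system runs $k$ times faster than it is recorded, and that monitor $o$ reports
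\[
Y^o_j=\big(g_o(z)X^o\big)_{kj}+\eta^o_j .
\]
The nonzero polynomial $g_o$ describes, for instance, an average or a delay. The integer $k$ and the $g_o$ are unknown, and are the same in both regimes. We add the coefficients of the $g_o$ to $K$.

Write $v\preceq w$ if $v=w$ or $v$ is an ancestor of $w$. Let $\Aut(\preceq,\cO)$ be the group of automorphisms of this order on $\cG$ that fix every monitor.

\begin{definition}[Regular SCM]
Consider an SCM that satisfies Assumption~\ref{ass:noise} and whose graph is an ASCGL in which every vertex has a loop and reaches $\cO$. It is \emph{regular} if
\begin{enumerate}
\item the roots of $\prod_wa_w$ are simple and have distinct $k$-th powers;
\item whenever $v\preceq w\preceq o$ with $o\in\cO$, every root of $a_w$ is a pole of $g_oT_{ov}$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:regular}
Such an SCM is regular if it is generic and every loop has $1$ among its lags.
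\end{proposition}

\begin{proof}
Let $K_w$ be generated over $K$ by all coefficients except $\theta_{ww1}$. We can write $a_w=z(\varphi(z)-\theta_{ww1})$, where $\varphi\in K_w(z)$ is $1/z$ plus a polynomial. A root $\rho$ of $a_w$ satisfies $\varphi(\rho)=\theta_{ww1}$, so it is transcendental over $K_w$. In particular $\varphi'(\rho)\neq0$, and $\rho$ is simple. If $\zeta^k=1$ and $\zeta\rho$ is also a root of $a_w$, then $\varphi(\zeta z)=\varphi(z)$ identically, so $\zeta=1$. The roots of the other loops are algebraic over $K_w$, so their $k$-th powers differ from $\rho^k$.

Next, $T_{ov}$ is a sum over the directed paths from $v$ to $o$. Each path contributes the product of its arc polynomials divided by the product of its loop polynomials. Hence $T_{ov}=P/a_w+P_0$ with $P,P_0\in K_w(z)$, where $P$ collects the paths through $w$. Distinct paths contribute distinct monomials in the arc coefficients, so $P\ne0$. Being transcendental over $K_w$, the root $\rho$ is neither a zero of $g_oP$ nor a pole of $P_0$.
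\end{proof}

\begin{theorem}\label{thm:slow}
Let $(M,\bar M)$ be a generic loop incident on $\cG$, made of regular SCMs, with root causes $\cC$. Let $(M',\bar M')$ be any incident on $\cG$ that is made of regular SCMs and has the same two laws. It may use other lags, another sampling rate and other filters. Then its root causes contain $\pi(\cC)$ for some $\pi\in\Aut(\preceq,\cO)$.
\end{theorem}

\begin{proof}
Expand the vector $(g_oT_{ov})_{o\in\cO}$ as $\sum_ih_{v,i}z^i$. For $0\le r<k$, put $H_{v,r}=\sum_lh_{v,kl+r}z^l$ and $\epsilon^{v,r}_j=\xi^v_{kj-r}$. Then
\[
Y=\sum_{v,r}H_{v,r}(z)\,\epsilon^{v,r}+\eta .
\]
For large $i$, coordinate $o$ of $h_{v,i}$ equals $\sum_\rho e_\rho\rho^{-i}$. The sum runs over the roots of the $a_w$ with $v\preceq w\preceq o$, and every $e_\rho$ is nonzero by regularity.

Let $R_w$ be the set of $k$-th powers of the roots of $a_w$. All these powers are distinct, so nothing cancels when $i$ is restricted to $kl+r$. Hence $H_{v,r}$ is rational with set of poles
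\[
\Lambda_v=\bigcup_{w\succeq v}R_w,
\]
and its coordinate $o$ is nonzero exactly when $v\preceq o$.

Similar vectors have the same nonzero poles and the same nonzero coordinates. By Proposition~\ref{prop:sig}, used in both directions, the law therefore determines the set of pairs $(\Lambda_v,\{o\in\cO:v\preceq o\})$. The sets $R_w$ are nonempty and disjoint, so $\Lambda_v\supseteq\Lambda_w$ if and only if $v\preceq w$. The rule $\Lambda'_{\pi v}=\Lambda_v$ thus defines an order isomorphism $\pi$. It fixes each monitor $o$, since $o$ is the greatest element of $\{v:v\preceq o\}$. It also satisfies $R'_{\pi v}=R_v$, since $R_v=\Lambda_v\setminus\bigcup_{w\succ v}\Lambda_w$. The anomalous regime gives $\bar\pi$ in the same way.

Let $\sigma=\bar\pi^{-1}\pi$, and suppose that $\pi w$ is not a root cause of $(M',\bar M')$. Then
\[
R_w=R'_{\pi w}=\bar R'_{\pi w}=\bar R_{\sigma w}.
\]
So the loop coefficients of $a_w$ and those of $\bar a_{\sigma w}$ generate fields with the same algebraic closure. They are two subsets of an algebraically independent list, and must be the same subset. Thus $\sigma w=w$ and $\bar a_w=a_w$, so $w\notin\cC$.
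\end{proof}

If $\Aut(\preceq,\cO)$ is trivial, $\cC$ is the unique smallest set of root causes, however slowly the monitors sample. The ambiguity in Theorem~\ref{thm:slow} is also best possible whenever $\Aut(\preceq,\cO)=\Aut(\cG,\cO)$, as for polytrees.

\subsection{An algorithm for one short anomaly}

The previous results use the law of the anomalous regime, but collective anomalies are brief. For level shifts, the transient that follows their appearance can replace this law.

Suppose that the system is in its normal regime until time $0$. For each $v$ in a nonempty set $\cC$, a constant $h\alpha_v$ is added to the equation of $v$ from an unknown time $\tau_v\in\{0,\dots,\tau\}$ onwards. The factor $h>0$ is the overall amplitude. We observe one window $y$ of the monitors, at the times $0,\dots,\ell-1$, where
\[
\ell=\tau+2n\gamma_{max}.
\]
Let $[f]_\ell$ denote the first $\ell$ Taylor coefficients of $f$. Put $\mu_v=\alpha_vz^{\tau_v}$ for $v\in\cC$ and $\mu_v=0$ otherwise. By linearity, $y$ is a normal window plus $h\,[T\mu/(1-z)]_\ell$.

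In Algorithm~\ref{alg}, lines 1--3 use only the normal regime and can be carried out before any incident. The model chosen in line 1 need not be the true one.

\begin{algorithm}[h]
\caption{Locating level shifts from the monitors}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cG$, $\cO$, $m$, $\gamma_{max}$, $\tau$, the normal law, a level $\delta$, the window $y$
\STATE Choose any admissible SCM $M'$ with graph $\cG$ and the normal law. Let $S_v$ be $T'_v$ divided by the power of $z$ that makes $S_v(0)$ finite and nonzero.
\STATE For $\cD\subseteq\cV$ and $t\in\{0,\dots,\tau+n\gamma_{max}\}^{\cD}$, let $\mathcal R(\cD,t)=\mathrm{span}\{[z^{t_v}S_v/(1-z)]_\ell:v\in\cD\}$.
\STATE Choose $r$ such that a normal window has Euclidean norm above $r$ with probability at most $\delta$.
\STATE \textbf{Return} a smallest $\cD$ with $\min_t\mathrm{dist}(y,\mathcal R(\cD,t))\le r$, or $\cV$ if there is none.
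\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:short}
Let $M$ satisfy Assumptions~\ref{ass:noise} and~\ref{ass:lags}, with every vertex reaching $\cO$. Suppose that its coefficients and the $\alpha_v$ are algebraically independent over $K$. There are $\pi\in\Aut(\cG,\cO)$ and $\Delta>0$, depending on neither $h$ nor $\delta$, such that the following holds with probability at least $1-\delta$. Algorithm~\ref{alg} returns at most $|\cC|$ vertices, and if $h>2r/\Delta$ it returns exactly $\pi(\cC)$.
\end{theorem}

\begin{proof}
Include the $\alpha_v$ in the field $F$ of Section~\ref{sec:graph}, which affects none of the proofs there. Take $\pi$ from Proposition~\ref{prop:rigid}. The vector $(\det A)T_v$ is a nonzero polynomial of degree at most $(n-1)\gamma_{max}$. So $T_v$ vanishes at $0$ to some order $d_v\le(n-1)\gamma_{max}$, and $S_{\pi v}=c_vz^{-d_v}T_v$. Hence $f=[T\mu/(1-z)]_\ell$ lies in $\mathcal R(\pi(\cC),t)$ for $t_{\pi v}=\tau_v+d_v$.

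We claim that $f\in\mathcal R(\cD,t)$ implies $\pi(\cC)\subseteq\cD$. Under this hypothesis, there are real numbers $\lambda_v$ such that
\[
(\det A)\Big(T\mu-\sum_{v\in\cD}\lambda_vz^{t_v}S_v\Big)
\]
vanishes at $0$ to order at least $\ell$. It is a polynomial of degree less than $\ell$, so it is zero. Thus $T\mu=T\mu'$, where $\mu'$ is supported in $\pi^{-1}(\cD)$ and its entries have at most one term each. By Proposition~\ref{prop:obs}, $u=A^{-1}(\mu-\mu')$ has entries in $\cL$. Row $w$ reads
\[
a_wu_w+\mu'_w=\mu_w+\sum_{x\ne w}b_{wx}u_x .
\]
Let $N=\max_x\|u_x\|$. Proposition~\ref{prop:cancel}(a) gives $N\le\max(1,N/2)$, so $N\le1$. If $w\in\cC$ and $\mu'_w=0$, we would get $\|a_wu_w-\mu_w\|\le1/2$. But the same proposition gives $\|a_wu_w-\mu_w\|\ge\|\mu_w\|=1$. This proves the claim.

Let $\Delta$ be the least Euclidean distance from $f$ to the spaces $\mathcal R(\cD,t)$ with $\pi(\cC)\not\subseteq\cD$. There are finitely many, so $\Delta>0$. With probability at least $1-\delta$, the vector $y-hf$ has Euclidean norm at most $r$. On this event $\pi(\cC)$ passes the test in line 4. If $h>2r/\Delta$, every set that does not contain $\pi(\cC)$ fails it, because its distance is at least $h\Delta-r>r$.
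\end{proof}

\section{EXAMPLES}\label{sec:ex}

\subsection{A monitoring pipeline}

The IT system studied by \citet{Assaad2023} has eight series, each with a loop. Its arcs are those of the two chains
\[
\mathrm{PMDB}\to\mathrm{MDB}\to\mathrm{CMB}\to\mathrm{MB}\to\mathrm{LMB},\qquad
\mathrm{CMB}\to\mathrm{RTMB}\to\mathrm{GSIB}\to\mathrm{ESB},
\]
together with $\mathrm{MDB}\to\mathrm{RTMB}$ and $\mathrm{RTMB}\to\mathrm{ESB}$. The sinks are LMB and ESB. The ancestors of each sink are totally ordered, so an order automorphism that fixes both sinks is the identity. Under our assumptions, monitoring these two series is therefore necessary and sufficient to identify any set of root causes among the eight. For loop incidents this remains true at any sampling rate, under the conditions of Theorem~\ref{thm:slow}. This is a statement about the graph; we have not tested the assumptions on the data.

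\subsection{The role of the assumptions}

In the examples below $\cO=\{o\}$, and all lags of the true model equal $1$.

\textbf{Direct effects are not identifiable.} Take the arcs $u\to v\to o$ and $u\to o$, with $a_v=1-\lambda z$ and $b_{vu}=\beta z$. Replacing the hidden series $X^v$ by $X^v+cX^u$ preserves the law and observability. It changes two polynomials:
\[
b'_{vu}=\beta z+c(1-\lambda z),\qquad b'_{ou}=b_{ou}-c\,b_{ov}.
\]
For $c=\beta/\lambda$ we get an admissible SCM with the same summary causal graph. In it, $u\to v$ is instantaneous, and the effect of $u$ on $o$ is different, possibly in sign. Theorem~\ref{thm:iff} identifies the root causes nevertheless.

\textbf{The bound on lags matters.} A different $c$ makes $b'_{ou}=0$, at the price of two lags on $u\to v$. Add a second branch $u'\to v'\to o$ without the arc $u'\to o$. A substitution of the same form creates that arc. So if arcs may have two lags, the branches can be exchanged although $\Aut(\cG,\cO)$ is trivial. This is why Theorem~\ref{thm:slow} involves the larger group.

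\textbf{Non-Gaussian noise matters.} Take the Gaussian chain $u\to v\to o$ with loop coefficients $0<\lambda_u<\lambda_v<1$. Let $s$ be the variance of $\xi^v$ and $g$ that of $b_{vu}\xi^u$. The spectral density of $X^v$ has denominator $|1-\lambda_uz|^2|1-\lambda_vz|^2$ on $|z|=1$. Its numerator is
\[
s|1-\lambda_uz|^2+g=\frac{s\lambda_u}{\lambda_v}|1-\lambda_vz|^2+\Big[g+s\Big(1-\frac{\lambda_u}{\lambda_v}\Big)(1-\lambda_u\lambda_v)\Big].
\]
The bracket is positive. So the two loops can be exchanged, after adjusting the noise and the incoming arc of $v$. A small change of the loop of $u$ is then explained by the root cause $v$ alone.

\textbf{Loops matter.} In the same chain without loops, a level shift at $u$ has exactly the effect of a suitable level shift at $v$ one step later.

\textbf{The kind of incident matters.} In the chain with loops, multiplying $\xi^u$ by a constant has the same effect on $o$ as multiplying $b_{vu}$ by it. Cases (b) and (c) of Theorem~\ref{thm:main} therefore cannot admit arbitrary explanations.

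\section{CONCLUSION}\label{sec:conc}

We characterized the sets of monitors that identify root causes at all components of a linear non-Gaussian system with loops. Under our condition on lags, the only obstacles are vertices that do not reach a monitor and symmetries that fix the monitors. For acyclic graphs, a closely related guarantee survives arbitrary lags and slow sampling.

These are identifiability results. They take the normal law as known, and we give no rate for learning it. We have no lower bound on the margin $\Delta$, and Algorithm~\ref{alg} is an exhaustive search. It remains open how the amount of data needed falls as monitors are added, what the exact ambiguity is for cyclic graphs with arbitrary lags, and whether the results extend to nonlinear mechanisms.

\end{document}
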